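# Inexact Model: One Inequality for Optimization and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stonyakin et al. (2019) proved convergence rates for three adaptive methods with an inexact $(\delta,L)$-model: the gradient method, the fast gradient method and Mirror Prox. We give a short self-contained proof of all three theorems, with the same rates and constants, and with inexactly solved auxiliary problems. One inequality bounds the sum of the values of the auxiliary problems from above. Its proof uses only convexity along a segment. The acceptance test of each method bounds the same values from below, and comparing the two bounds gives the rate.

## 1. Introduction

Let $f$ be a convex function on a convex set $Q$, and consider the problem
$$f(x)\to\min_{x\in Q}.\tag{1}$$
Stonyakin et al. (2019), cited below as [S], replace the linear part of the inexact oracle of Devolder et al. (2014) by an arbitrary convex model. For their Gradient Method (GM, $p=1$) and Fast Gradient Method (FGM, $p=2$), the error after $N$ iterations is
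$$O\left(\frac{LR^2}{N^p}+N^{p-1}\delta\right).$$
They also prove the bound with $p=1$ for a model version of Mirror Prox for variational inequalities (VI). These three theorems together are the main result of [S], and we prove all of them.

The **first goal** is to replace the three convergence arguments by one. Each method passes from a point $u_k$ to a point $u_{k+1}$ by minimizing $g_k+V[u_k]$, where $g_k$ is a weighted model and $V$ is a Bregman divergence. We follow only the *value* $m_k$ of this problem. For exact steps, any convex $g_k$ and any $x\in Q$,
$$\sum_k m_k\le\sum_k g_k(x)+V[u_0](x).$$
Up to error terms, and with step weights $\alpha_{k+1}=A_{k+1}-A_k$, the three acceptance tests give
$$\underbrace{m_k\ge\alpha_{k+1}f(x_{k+1})}_{\text{GM}},\qquad \underbrace{m_k\ge A_{k+1}f(x_{k+1})-A_kf(x_k)}_{\text{FGM}},\qquad \underbrace{m_k\ge0}_{\text{Mirror Prox}}.$$
None of these involves the comparison point $x$.

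The **second goal** is to prove the common inequality without subgradients of the model, the subdifferential sum rule, or the expansion of the three-point identity.

The **third goal** is to lose no generality. We cover variable errors $\delta_k$, relative smoothness, the inexact steps of [S, Appendices B, C, E], and the universal method for composite VI. One side claim has to be corrected: the bound on the number of line-search attempts for GM needs an extra $+1$ (Appendix A).

The closest proofs are those of Gasnikov and Tyurin (2019) and [S]. They use the prox inequality of Chen and Teboulle (1993) in the manner of Tseng (2008), who applied it to both acceleration and Mirror Prox. The later paper of Stonyakin et al. (2021) rests on the same inequality.

Our ingredients are classical too. For $N=1$, Lemma 1 below is that prox inequality. For exact steps it is essentially the regret bound for prescient mirror descent (Orabona, 2019; Wang et al., 2021, Lemma 12). The limit along a segment is a standard device for mixed VI (Ekeland and Temam, 1976, Chapter II). Step conditions that do not involve the comparison point appear in Nemirovski (2004) and Gutman and Peña (2018). Other unified analyses, for linear or composite models, are given by Juditsky et al. (2019) and Cohen et al. (2020). Our contribution is the shorter route to the full theorems for general inexact models. Section 4 lists exactly what is saved.

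## 2. Inexact Model for Minimization

### 2.1. Definitions and the Main Inequality

Let $Q$ be a convex subset of a finite-dimensional space with norm $\|\cdot\|$. For a convex function $d$ on $Q$ put
$$V[y](x)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle\ge0 .$$
As in the proofs of [S], $d$ is differentiable at the points $y$ used as centers (see Appendix A). Two properties are immediate:
$$V[z]-V[y]\ \text{ is affine},\qquad V[y]\big(y+t(x-y)\big)=o(t)\ \text{ as }t\downarrow0.\tag{2}$$
The condition $V[y](x)\ge\frac12\|x-y\|^2$, which holds for $1$-strongly convex $d$, is denoted by (1-SC). It is assumed only where stated. Throughout, $N\ge1$ and sums run over $k=0,\dots,N-1$.

**Definition 1.** A point $y\in Q$ is an *$e$-minimizer* of $\Psi$ if
$$\Psi\big(y+t(x-y)\big)\ge\Psi(y)-te\qquad\forall x\in Q,\ t\in[0,1].$$

**Remark 1.** An exact minimizer is a $0$-minimizer. In [S], a solution $y$ of accuracy $e$ is one for which some $s\in\partial\Psi(y)$ satisfies $\langle s,x-y\rangle\ge-e$ on $Q$. Such a point is an $e$-minimizer by the definition of a subgradient. Adding a constant to $\Psi$ does not change $e$, and dividing $\Psi$ by $\beta>0$ divides $e$ by $\beta$. As in [S], we suppose that the auxiliary problems below can be solved to the stated accuracy.

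**Lemma 1.** *Let $g_k:Q\to\mathbb R$ be convex, let $u_{k+1}$ be an $e_k$-minimizer of $g_k+V[u_k]$, and put*
$$m_k:=g_k(u_{k+1})+V[u_k](u_{k+1}).$$
*Then for all $x\in Q$*
$$\sum(m_k-e_k)\le\sum g_k(x)+V[u_0](x)-V[u_N](x).\tag{3}$$

*Proof.* By (2), the function $G_k:=g_k+V[u_k]-V[u_{k+1}]$ is convex. Also $G_k(u_{k+1})=m_k$. For $p_t=u_{k+1}+t(x-u_{k+1})$, convexity, Definition 1 and (2) give, in this order,
$$t\big(G_k(x)-m_k\big)\ \ge\ G_k(p_t)-m_k\ \ge\ -te_k-V[u_{k+1}](p_t)\ =\ -te_k-o(t).$$
Hence $G_k(x)\ge m_k-e_k$. The right-hand side of (3) is $\sum G_k(x)$. ∎

All three methods use the same *line search*. Iteration $k$ tries $L_{k+1}=L_k/2,\ L_k,\ 2L_k,\dots$ and accepts the first value that passes a test. We assume throughout that $0<L_0\le4L$. (The proofs in [S] assume $L_0\le L$ or $L_0\le2L$.)

**Lemma 2.** *If the test is passed whenever $L_{k+1}\ge L$, then $L_k\le2L$ for all $k\ge1$, and $N$ iterations take at most $2N+\log_2(2L/L_0)$ attempts.*

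*Proof* (as in Nesterov and Polyak, 2006). The accepted value is $L_k/2$ or twice a rejected value, so $L_{k+1}\le\max\{L_k/2,2L\}$. Iteration $k$ takes $2+\log_2(L_{k+1}/L_k)$ attempts, and these numbers add up to $2N+\log_2(L_N/L_0)$. ∎

**Definition 2** ([S]). A *$(\delta,L)$-model* of $f$ w.r.t. $V$ is a pair $(f_\delta,\psi_\delta)$ such that, for all $x,y\in Q$, the function $\psi_\delta(\cdot,y)$ is convex, $\psi_\delta(y,y)=0$, and
$$0\le f(x)-f_\delta(y)-\psi_\delta(x,y)\le LV[y](x)+\delta.\tag{4}$$
For a model w.r.t. the norm, $V[y](x)$ is replaced by $\frac12\|x-y\|^2$.

Taking $x=y$ shows that $f-\delta\le f_\delta\le f$. Under (1-SC), a model w.r.t. the norm is also a model w.r.t. $V$.

At iteration $k$, both minimization methods take a $(\delta_k,L)$-model at some point $y_{k+1}$. We write it as
$$\ell_k:=f_{\delta_k}(y_{k+1})+\psi_{\delta_k}(\cdot,y_{k+1}),$$
so that $\ell_k$ is convex and $\ell_k\le f$. Starting from $u_0=x_0$ and $A_0=0$, they choose $\alpha_{k+1}>0$, set $A_{k+1}=A_k+\alpha_{k+1}$, and make the step
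$$u_{k+1}\ \text{ is a }\tilde\delta_k\text{-minimizer of }\ L_{k+1}\big(\alpha_{k+1}\ell_k+V[u_k]\big).\tag{5}$$
Let $x_*$ be a solution of (1) with $V[x_0](x_*)\le R^2$. Apply Lemma 1 with $g_k=\alpha_{k+1}\ell_k$, $e_k=\tilde\delta_k/L_{k+1}$ and $x=x_*$. For both methods we get
$$\sum m_k\le A_Nf(x_*)+R^2+\sum\frac{\tilde\delta_k}{L_{k+1}}.\tag{6}$$

### 2.2. Gradient Method with Inexact Model

> **Algorithm 1** ([S]). For a trial value $L_{k+1}$, set $\alpha_{k+1}=1/L_{k+1}$ and $y_{k+1}=x_k$. Make the step (5) and set $x_{k+1}=u_{k+1}$. The test is
> $$f_{\delta_k}(x_{k+1})\le\ell_k(x_{k+1})+L_{k+1}V[x_k](x_{k+1})+\delta_k.\tag{7}$$
> Output: $\bar x_N=A_N^{-1}\sum\alpha_{k+1}x_{k+1}$.

**Theorem 1.** *For models w.r.t. $V$, Algorithm 1 satisfies $A_N\ge N/(2L)$ and*
$$f(\bar x_N)-f(x_*)\le\frac{R^2}{A_N}+\frac1{A_N}\sum\alpha_{k+1}(2\delta_k+\tilde\delta_k).$$
*In particular, the first term is at most $2LR^2/N$. The number of attempts is at most $2N+\log_2(2L/L_0)$.*

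*Proof.* Multiply (7) by $\alpha_{k+1}$ and use $f-\delta_k\le f_{\delta_k}$:
$$\alpha_{k+1}\big(f(x_{k+1})-2\delta_k\big)\le m_k .$$
Insert this into (6) and apply Jensen's inequality. By (4) and $f_{\delta_k}\le f$, the test is passed whenever $L_{k+1}\ge L$, so Lemma 2 gives the remaining claims. ∎

### 2.3. Fast Gradient Method with Inexact Model

> **Algorithm 2** ([S]). For a trial value $L_{k+1}$, let $\alpha_{k+1}$ be the positive root of $L_{k+1}\alpha_{k+1}^2=A_k+\alpha_{k+1}=A_{k+1}$. Set
> $$y_{k+1}=\frac{A_kx_k+\alpha_{k+1}u_k}{A_{k+1}},\qquad x_{k+1}=\frac{A_kx_k+\alpha_{k+1}u_{k+1}}{A_{k+1}},$$
> where $u_{k+1}$ is given by (5). The test is
> $$f_{\delta_k}(x_{k+1})\le\ell_k(x_{k+1})+\frac{L_{k+1}}2\|x_{k+1}-y_{k+1}\|^2+\delta_k.\tag{8}$$
> Output: $x_N$.

**Theorem 2.** *For models w.r.t. the norm and $V$ satisfying (1-SC), Algorithm 2 satisfies $A_N\ge(N+1)^2/(8L)$ and*
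$$f(x_N)-f(x_*)\le\frac{R^2}{A_N}+\frac1{A_N}\sum\Big(2A_{k+1}\delta_k+\frac{\tilde\delta_k}{L_{k+1}}\Big).$$
*In particular, the first term is at most $8LR^2/(N+1)^2$. The number of attempts is at most $2N+\log_2(2L/L_0)\le4N+\log_2(L/L_0)$.*

*Proof.* Since $A_{k+1}(x_{k+1}-y_{k+1})=\alpha_{k+1}(u_{k+1}-u_k)$ and $L_{k+1}\alpha_{k+1}^2=A_{k+1}$,
$$A_{k+1}\frac{L_{k+1}}2\|x_{k+1}-y_{k+1}\|^2=\frac12\|u_{k+1}-u_k\|^2\le V[u_k](u_{k+1}).$$
Multiply (8) by $A_{k+1}$ and use $f-\delta_k\le f_{\delta_k}$. Then use the convexity of $\ell_k$ and $\ell_k(x_k)\le f(x_k)$:
$$A_{k+1}\big(f(x_{k+1})-2\delta_k\big)\ \le\ A_{k+1}\ell_k(x_{k+1})+V[u_k](u_{k+1})\ \le\ A_kf(x_k)+m_k .$$
Thus $A_Nf(x_N)-2\sum A_{k+1}\delta_k\le\sum m_k$, and (6) gives the estimate.

Lemma 2 applies as in Theorem 1. It bounds the number of attempts and gives $\alpha_{k+1}\ge\sqrt{A_{k+1}/(2L)}$. For $s_k:=\sqrt{8LA_k}$ this reads
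$$0\le s_k^2\le s_{k+1}(s_{k+1}-2)\le(s_{k+1}-1)^2,$$
a form of the recursion of Nesterov (1983). As $s_{k+1}>0$, we get $s_{k+1}\ge2$ and $s_{k+1}\ge s_k+1$. Hence $s_N\ge N+1$. ∎

## 3. Inexact Model for Variational Inequalities

We now look for a point $w\in Q$ at which the gap $\sup_{u\in Q}\psi_\delta(w,u)$ is small. For $\psi_\delta(x,y)=\langle F(y),x-y\rangle$, this is the usual weak VI with the operator $F$.

**Definition 3** ([S]). A function $\psi_\delta:Q\times Q\to\mathbb R$ is a *$(\delta,L)$-model for VI* if it is convex in the first argument, vanishes on the diagonal, and for all $x,y,z\in Q$
$$\psi_\delta(x,y)+\psi_\delta(y,x)\le\delta,\tag{9}$$
$$\psi_\delta(x,y)\le\psi_\delta(x,z)+\psi_\delta(z,y)+L\big(V[y](z)+V[z](x)\big)+\delta.\tag{10}$$

> **Algorithm 3** (Generalized Mirror Prox, [S]). Start from $z_0\in Q$ (in [S], a minimizer of $d$). For a trial value $L_{k+1}$, let $w_k$ and $z_{k+1}$ be $\tilde\delta$-minimizers of
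> $$\psi_\delta(\cdot,z_k)+L_{k+1}V[z_k]\qquad\text{and}\qquad\psi_\delta(\cdot,w_k)+L_{k+1}V[z_k],$$
> respectively. The test is (10) at $(x,y,z)=(z_{k+1},z_k,w_k)$, with $L_{k+1}$ in place of $L$.
>
> Output: $\widehat w_N=S_N^{-1}\sum\alpha_{k+1}w_k$, where $\alpha_{k+1}=1/L_{k+1}$ and $S_N=\sum\alpha_{k+1}$.

**Theorem 3.** *Let $D=\sup_{u\in Q}V[z_0](u)$. For every $u\in Q$, Algorithm 3 satisfies*
$$-\frac1{S_N}\sum\frac{\psi_\delta(u,w_k)}{L_{k+1}}\le\frac{V[z_0](u)}{S_N}+\delta+2\tilde\delta\le\frac{2LD}N+\delta+2\tilde\delta,\tag{11}$$
$$\psi_\delta(\widehat w_N,u)\le\frac{2LD}N+2\delta+2\tilde\delta.\tag{12}$$
*The number of attempts is at most $2N+\log_2(2L/L_0)$.*

*Proof.* Take $u_k=z_k$, $g_k=\alpha_{k+1}\psi_\delta(\cdot,w_k)$ and $e_k=\alpha_{k+1}\tilde\delta$. Fix $k$ and write $\alpha,z,w,z'$ for $\alpha_{k+1},z_k,w_k,z_{k+1}$. Lemma 1 for the single step from $z$ to $w$, evaluated at $x=z'$, and the test multiplied by $\alpha$ are
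$$\begin{aligned}
\alpha\psi_\delta(w,z)+V[z](w)+V[w](z')&\le\alpha\psi_\delta(z',z)+V[z](z')+\alpha\tilde\delta,\\
\alpha\psi_\delta(w,z)+V[z](w)+V[w](z')&\ge\alpha\psi_\delta(z',z)-\alpha\psi_\delta(z',w)-\alpha\delta.
\end{aligned}$$
The left-hand sides coincide, so
$$m_k=\alpha\psi_\delta(z',w)+V[z](z')\ge-\alpha(\delta+\tilde\delta).$$
Now (3) with $x=u$ gives the first inequality in (11). By (10), Lemma 2 applies. It gives $S_N\ge N/(2L)$ and the number of attempts. Finally, (12) follows from (11), because convexity and (9) give
$$S_N\psi_\delta(\widehat w_N,u)\le\sum\alpha_{k+1}\psi_\delta(w_k,u)\le S_N\delta-\sum\alpha_{k+1}\psi_\delta(u,w_k).\tag{13}$$
∎

**Corollary 1** (universal method for composite VI). *Let $V$ satisfy (1-SC), let $h$ be convex, and let $F$ be monotone with*
$$\|F(x)-F(y)\|_*\le L_\nu\|x-y\|^\nu\qquad\forall x,y\in Q$$
*for at least one $\nu\in[0,1]$ and $L_\nu>0$. Given $\varepsilon>0$, put $K=\inf_\nu(L_\nu/\varepsilon)^{2/(1+\nu)}$, the infimum being over such $\nu$. Run Algorithm 3 with*
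$$\psi_\delta(x,y)=\langle F(y),x-y\rangle+h(x)-h(y),\qquad\delta=\varepsilon/2,\qquad\tilde\delta=0,$$
*and with an initial line-search value of at most $4\varepsilon K$. Then for $N\ge4KD$*
$$\langle F(u),\widehat w_N-u\rangle+h(\widehat w_N)-h(u)\le\varepsilon\qquad\forall u\in Q.$$

The proof is in Appendix B. The threshold $4KD$ is at most the threshold $2D\inf_\nu(2L_\nu/\varepsilon)^{2/(1+\nu)}$ stated in [S].

## 4. Concluding Remarks

Firstly, the table compares the two proofs step by step.

| Step | In [S] | Here |
|---|---|---|
| Prox inequality | subgradient of the model, sum rule, three-point identity | convexity along a segment |
| Recursion containing $V[\cdot](x)$, and its summation | derived for each of the three methods | derived once, in Lemma 1 |
| One step of FGM | a chain of eight relations | two displayed lines |
| Growth of $A_k$ | a separate lemma using the root formula | $s_{k+1}\ge s_k+1$ |

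The saving is largest for Theorem 2. For Theorem 3 taken alone, it lies only in the proof of Lemma 1. The cancellation between the two prox steps is that of Nemirovski (2004), also used in [S] and in Cohen et al. (2020, Proposition 1).

Secondly, the unified proofs of Gutman and Peña (2018), Cohen et al. (2020) and Wang et al. (2021) obtain acceleration through the conjugate $f^*$ and a dual sequence of gradients. The proof above needs neither, so it applies directly to an arbitrary convex model.

## Appendix A. Examples on the Statements

Our statements correct one claim of [S] and make explicit two assumptions used in its proofs. The examples show that each change is needed. All of them use Algorithm 1 with exact steps and $f_\delta=f$.

**Example 1 (number of attempts).** The bound printed in [S] is $2N+\log_2(L/L_0)$. Take $Q=\mathbb R$, $d(x)=x^2/2$, and $f(x)=3x^2/4$ with its linear model. Let $L=3/2$, $L_0=x_0=1$ and $\delta_0<9/16$. For a trial value $M$, the test (7) reads
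$$\Big(\frac32-M\Big)\frac9{8M^2}\le\delta_0 .$$
It fails for $M=1/2$ and $M=1$. So the first iteration takes $3>2+\log_2(3/2)$ attempts. The corrected count in Theorem 1 agrees with Stonyakin et al. (2021, Remark 2).

**Example 2 (initial value).** If $L_0>4L$, the first trial is accepted and $A_1=2/L_0<1/(2L)$. So the assumption $L_0\le4L$ cannot be weakened. For arbitrary $L_0$, the theorems hold with $L$ replaced by $\max\{L,L_0/4\}$.

**Example 3 (differentiability of $d$).** One cannot let $\nabla d$ be an arbitrary subgradient. Take $Q=[-1,1]$, $d(x)=|x|$ with $\nabla d(0):=1$, $f(x)=x$ and $\psi_\delta(x,y)=x-y$. Let $x_0=0$, $L=L_0=8/3$ and $\delta_k=\delta<1/18$.

The test is always passed, so $\alpha_1=3/4$ and $\alpha_2=3/2$. For $0<\alpha<2$ the only minimizer of $\alpha x+|x|-x$ is $0$, hence $x_1=x_2=0$. With $R^2=V[0](-1)=2$ we get
$$f(\bar x_2)-f(x_*)=1>\frac89+2\delta=\frac{R^2}{A_2}+2\delta .$$

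A non-smooth $d$ is admissible when $\nabla d(u_{k+1})$ is the subgradient appearing in the optimality condition, that is, when some $s\in\partial g_k(u_{k+1})$ satisfies
$$\langle s+\nabla d(u_{k+1})-\nabla d(u_k),\,x-u_{k+1}\rangle\ge-e_k\qquad\forall x\in Q.$$
The first argument of this pairing is a subgradient of $G_k$ at $u_{k+1}$. So again $G_k\ge m_k-e_k$, and the rest of the proofs is unchanged.

## Appendix B. Proof of Corollary 1

We follow the interpolation argument of Nesterov (2015) and [S]. Fix an admissible $\nu$ and put $M=\varepsilon(L_\nu/\varepsilon)^{2/(1+\nu)}$, so that $L_\nu^2=M^{1+\nu}\varepsilon^{1-\nu}$. Let $a=\|z-y\|$ and $b=\|x-z\|$. The terms with $h$ cancel, and
$$\begin{aligned}
\psi_\delta(x,y)-\psi_\delta(x,z)-\psi_\delta(z,y)&=\langle F(y)-F(z),x-z\rangle\le L_\nu a^\nu b\le\frac{Mb^2}2+\frac{L_\nu^2a^{2\nu}}{2M}\\
&=\frac{Mb^2}2+\frac{(Ma^2)^\nu\varepsilon^{1-\nu}}2\le\frac M2(a^2+b^2)+\frac\varepsilon2 .
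\end{aligned}$$
Take the infimum over $\nu$ and use (1-SC). This gives (10) with $L=\varepsilon K$ and $\delta=\varepsilon/2$.

Since $F$ is monotone, (9) holds with right-hand side $0$, so the term $S_N\delta$ can be dropped from (13). By (11), for $N\ge4KD$,
$$\psi_\delta(\widehat w_N,u)\le\frac{2\varepsilon KD}N+\frac\varepsilon2\le\varepsilon .\qquad∎$$
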